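\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ct}[1]{\mathcal{#1}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tp}{\tilde{\psi}}
\newcommand{\doc}[1]{\medskip\noindent{\em Proof#1.}\ }
\newcommand{\bo}{\hfill$\Box$\medskip}

\begin{document}
\title{On a scalar transversality condition for overtaking optimality in autonomous problems and its generic completeness for stable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy-type formula assigns one co-state arc to a given process, but the Pontryagin Maximum Principle supplemented with this formula may still have a continuum of solutions from one initial state. For autonomous undiscounted problems with a compact control set, we obtain one more condition at infinity: the product of the co-state and the velocity tends to zero in the sense of local averages. It is necessary for overtaking optimality of a bounded process if the payoff gradients converge, or if the multiplier is unique and normal. For a Baire-generic running cost, it forces such a process to converge in the mean to a steady state of the convexified system. If the variational equation is uniformly exponentially stable on a compact convex invariant set, then, for a generic cost, a process is overtaking optimal if and only if it satisfies this condition and no change of control on a bounded interval improves it. If, moreover, the system is $C^2$ and control-affine, the control set is a polytope, and the cost is strongly convex in the control, then generically the resulting relations, with the Hamiltonian fixed by the least average cost, have at most countably many solutions for almost every initial state. Each of them is overtaking optimal from some time on. No convexity in the state is assumed.
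\end{abstract}

\section*{Introduction}

The Pontryagin Maximum Principle (PMP) holds on an infinite horizon \cite{Halkin}, but it comes without a boundary condition at infinity. Khlopin \cite{Kh17} describes what is wanted from such a condition: it must keep at least one solution and must not keep a continuum. For overtaking optimal processes with convergent payoff gradients, he proves that the Cauchy-type formula of Aseev and Kryazhimskii \cite{AK} does this for the adjoint system. Other hypotheses for this formula, and conditions that replace it when it fails, are given in \cite{AV,Bel,Kh19}.

These results select the co-state arc of a process that is already known. When the process is unknown, one has to solve the whole PMP system, and the formula may leave a continuum of its solutions. It also does not distinguish an overtaking optimal process from one that merely cannot be improved on bounded intervals. In applications, the missing condition is usually taken to be convergence to a steady state. This is justified under strict convexity \cite{CHL} or strict dissipativity \cite{FK}. In a nonconvex problem, however, the best long-run regime may be a cycle.

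We show that, for a generic cost and under the hypotheses below, overtaking optimality itself supplies the missing condition. We consider autonomous undiscounted problems with a compact control set. Comparing a process with its own time shifts, we obtain the scalar condition
$$\lim_{T\to\infty}\int_T^{T+s}\psi(t)\dot x(t)\,dt=0\qquad\forall s>0.$$
It is necessary for bounded overtaking optimal processes under the convergence hypothesis of \cite{Kh17}, and also when the multiplier is unique and normal (Theorem~\ref{t1}). For a generic cost, it makes such a process converge in the mean to a steady state of the convexified system (Theorem~\ref{t2}). For uniformly exponentially stable systems and a generic cost, it is exactly what must be added to optimality on bounded intervals to get overtaking optimality (Theorem~\ref{t3}). Finally, suppose such a system is $C^2$ and control-affine, the control set is a polytope, and the cost is strongly convex in the control. Then, once the value of the Hamiltonian is fixed by the least average cost, the condition generically leaves at most countably many PMP solutions for almost every initial state (Theorem~\ref{t4}).

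Several tools are borrowed. Variation of time is the device of Michel \cite{Michel}. Generic uniqueness of minimizing measures is due to Ma\~n\'e \cite{Mane}. Lemma~\ref{l2} follows the stability arguments of turnpike theory \cite{Zas}. The main new step is Lemma~\ref{l1}: for any dynamics and a generic cost, a cheapest regime along which the cost is constant must be at rest.

\section{Preliminaries}

Let $\X=\R^m$ and let $U\subset\R^k$ be a nonempty compact set. Consider the problem
\begin{subequations}\label{P}
\begin{gather}
\int_0^\infty f_0(x,u)\,dt\to\min,\\
\dot x=f(x,u),\quad u\in U,\qquad x(0)=b.\label{sys}
\end{gather}
\end{subequations}
Throughout, $f$, $f_0$, and their derivatives in $x$ are continuous on $\X\times U$, and $|f(x,u)|\le \mathrm{const}\,(1+|x|)$. A control is a measurable map $u:[0,\infty)\to U$. Write $y(\xi,\theta,u;\cdot)$ for the trajectory that equals $\xi$ at time $\theta$, and put
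$$J(\xi,\theta;u,T)=\int_\theta^Tf_0\big(y(\xi,\theta,u;t),u(t)\big)dt,\qquad
A(\xi,u;t)=\frac{\partial y}{\partial \xi}(\xi,0,u;t).$$
A process is a pair $(x,u)$ of a trajectory and its control. It is admissible if $x(0)=b$, and bounded if $x$ is bounded.

\begin{definition}
An admissible process $(\tx,\tu)$ is overtaking optimal \cite{CHL} if
\begin{equation}\label{oo}
\liminf_{T\to\infty}\big[J(b,0;u,T)-J(b,0;\tu,T)\big]\ge0
\end{equation}
for all controls $u$. It is finitely unimprovable if \eqref{oo} holds for all $u$ that coincide with $\tu$ outside a bounded interval.
\end{definition}

Fix $r\in\{1,2,\dots,\infty\}$. Let $\ct F$ be either $C^r(\X\times\R^k)$ or its subspace of functions of $x$ alone, with the topology of uniform convergence on compact sets of the derivatives of order up to $r$. This space is completely metrizable. A property holds for a {\em generic} $f_0$ if it holds on a countable intersection of open dense subsets of $\ct F$. The dynamics are never perturbed.

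\begin{definition}
System \eqref{sys} is stable on a nonempty compact convex set $K\subset\X$ if no trajectory starting in $K$ leaves it and, for some $C_0,\gamma>0$,
\begin{equation}\label{stab}
\|A(\xi,u;t)\|\le C_0e^{-\gamma t}\qquad\text{for all }\xi\in K,\ t\ge0,\text{ and all controls }u.
\end{equation}
\end{definition}
For example, every linear system with a Hurwitz matrix is stable on a large ellipsoid. The system $\dot x=u-x$ with $f_0=L(x,u-x)$ represents a variational problem with an arbitrary smooth integrand $L(x,\dot x)$ and the constraint $x+\dot x\in U$.

In a stable system, two trajectories in $K$ with the same control approach each other exponentially fast. Hence the least average cost
\begin{equation}\label{c}
c(f_0)=\inf_u\liminf_{T\to\infty}\frac1TJ(b,0;u,T)
\end{equation}
does not depend on $b\in K$.

\section{The Maximum Principle and conditions at infinity}

With $H(x,\psi,u,\lambda)=\psi f(x,u)-\lambda f_0(x,u)$ and $\lambda\ge 0$, the relations of PMP are, for almost all $t\ge0$,
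\begin{subequations}\label{PMP}
\begin{align}
\dot x(t)&=f\big(x(t),u(t)\big),\\
-\dot\psi(t)&=\frac{\partial H}{\partial x}\big(x(t),\psi(t),u(t),\lambda\big),\label{adj}\\
\max_{v\in U}H\big(x(t),\psi(t),v,\lambda\big)&=H\big(x(t),\psi(t),u(t),\lambda\big).\label{max}
\end{align}
\end{subequations}
Since the problem is autonomous, $H$ is constant almost everywhere along each solution of \eqref{PMP}; see \cite[Ch.~22]{Clarke}. The Cauchy-type formula of \cite{AK} reads
\begin{equation}\label{AK}
\psi(t)=-\int_t^\infty\frac{\partial f_0}{\partial x}\big(x(s),u(s)\big)A(x(0),u;s)\,ds\;A(x(0),u;t)^{-1},\qquad\lambda=1.
\end{equation}
Whenever the integral converges, it defines a solution of \eqref{adj}.

\begin{definition}
An admissible process $(\tx,\tu)$ is regular if one of the following holds:
\begin{itemize}
\item[(a)] $\frac{\partial J}{\partial \xi}(\xi,0;\tu,T)$ has a finite limit as $\xi\to b$, $T\to\infty$;
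\item[(b)] up to a positive factor, exactly one nonzero pair $(\psi,\lambda)$ satisfies \eqref{PMP} along $(\tx,\tu)$, and $\lambda>0$ for this pair.
\end{itemize}
Its co-state arc $\tp$ is given by \eqref{AK} in case (a), and by the pair $(\tp,1)$ in case (b).
\end{definition}
Condition (a) is the convergence hypothesis of \cite[Theorem~2]{Kh17}. Condition (b) needs no stability. For an overtaking optimal process with data that are $C^1$ in $u$, it holds, for instance, if on a set of times of positive measure $\tu$ is interior to $U$ and $\partial f/\partial u$ is onto. Indeed, a multiplier exists by \cite{Halkin}, and $\partial H/\partial u=0$ expresses $\psi$ linearly through $\lambda$.

In a stable system, every process in $K$ satisfies (a). To see this, take $T_0$ with $C_0e^{-\gamma T_0}\le1/4$. Then $\|A(\xi,u;T_0)\|\le1/2$ for all $u$ and all $\xi$ in some $\delta$-neighborhood of $K$. The maps $y(\cdot,0,u;T_0)$ send this neighborhood into itself, so \eqref{stab} holds on it with other constants. Therefore
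$$\frac{\partial J}{\partial \xi}(\xi,0;u,T)=\int_0^T\frac{\partial f_0}{\partial x}\big(y(\xi,0,u;t),u(t)\big)A(\xi,u;t)\,dt$$
converges there uniformly. Moreover, \eqref{AK} is the only bounded solution of \eqref{adj} with $\lambda=1$.

The transversality condition studied in this paper is
\begin{equation}\label{TC}
\lim_{T\to\infty}\int_T^{T+s}\psi(t)\dot x(t)\,dt=0\qquad\forall s>0.
\end{equation}
It retains the component of the finite-horizon condition $\psi(T)=0$ in the direction of motion. If $\psi\dot x$ is uniformly continuous, it means that $\psi(t)\dot x(t)\to0$.

If $\lambda=1$ and $H\equiv-c$, then $\psi\dot x=f_0-c$, and \eqref{TC} is equivalent to
\begin{equation}\label{flat}
\lim_{T\to\infty}\int_T^{T+s}\big[f_0(x(t),u(t))-c\big]dt=0\qquad\forall s>0.
\end{equation}
For a bounded process, this convergence is automatically locally uniform in $s$. When the integral in \eqref{P} converges, \eqref{TC} thus reduces to Michel's condition $H\equiv0$; see \cite{Michel,Kh15}. Here no convergence of the cost is assumed, and \eqref{flat} is a conclusion.

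\section{The main results}

\begin{theorem}\label{t1}
Let a bounded regular process $(\tx,\tu)$ be overtaking optimal for \eqref{P}. Then, with its co-state arc $\tp$ and $\lambda=1$, it satisfies \eqref{PMP} and \eqref{TC}.
\end{theorem}

\begin{theorem}\label{t2}
Fix $f$, $U$, and $b$. For a generic $f_0$, every bounded regular overtaking optimal process $(\tx,\tu)$ admits a point $x^*$ such that
$$\lim_{T\to\infty}\frac1T\int_0^T|\tx(t)-x^*|\,dt=0,\qquad 0\in\operatorname{co}f(x^*,U).$$
\end{theorem}

\begin{theorem}\label{t3}
Let the system be stable on $K$. For a generic $f_0$, the following holds for all $b\in K$.
\begin{itemize}
\item[(i)] An admissible process is overtaking optimal if and only if it is finitely unimprovable and satisfies \eqref{TC} with $\psi$ given by \eqref{AK}.
\item[(ii)] All overtaking optimal trajectories converge to one point, which does not depend on $b$.
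\item[(iii)] Suppose that the sets
\begin{equation}\label{conv}
\big\{(f(x,u),f_0(x,u)+a)\,:\,u\in U,\ a\ge0\big\},\qquad x\in K,
\end{equation}
are convex. Then an overtaking optimal process exists if and only if $f(x,u)=0$ and $f_0(x,u)=c(f_0)$ for some $(x,u)\in K\times U$.
\end{itemize}
\end{theorem}

For a stable system, consider the relations
\begin{equation}\label{full}
\eqref{PMP},\quad\eqref{AK},\quad\eqref{TC},\quad H\equiv-c(f_0),\quad x(0)=b.
\end{equation}
The unknowns are the process and its co-state arc. Controls that agree almost everywhere are identified.

\begin{theorem}\label{t4}
Let the system be stable on $K$, let $f$ be of class $C^2$ and affine in $u$, and let $U$ be a convex polytope. Let $\ct F=C^r(\X\times\R^k)$ with $r\ge2$, and let $\ct F_+$ be the open set of costs with $\partial^2f_0/\partial u^2$ positive definite on $K\times U$. For a generic $f_0\in\ct F_+$:
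\begin{itemize}
\item[(i)] for all $b\in K$, every overtaking optimal process satisfies \eqref{full}, and such a process exists whenever \eqref{full} has a solution;
\item[(ii)] for every solution of \eqref{full} with $b\in K$ and all large $\theta$, the process $(x(\theta+\cdot),u(\theta+\cdot))$ is overtaking optimal for its initial state;
\item[(iii)] for almost all $b\in K$, system \eqref{full} has at most countably many solutions.
\end{itemize}
\end{theorem}

Statement (ii) shows that nothing more can be asked at infinity. If a property is shared by all overtaking optimal processes in $K$ and does not depend on an initial segment of the process, then every solution of \eqref{full} has it.

The proofs are given in Section~\ref{proofs}. We first show by three examples that \eqref{TC}, genericity, and regularity are all needed. In the first two, $\dot x=u-x$ and $U=K=[-3,3]^2$. We write $R$ for the rotation of the plane through a right angle.

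\medskip\noindent{\em Without \eqref{TC}, system \eqref{full} may have a continuum of solutions.} Let
$$f_0=\tfrac12|u-x|^2+W(x),\qquad W(x)=\tfrac12|x|^2\big((|x|^2-1)^2+0.01\big),$$
so that $c(f_0)=0$. While $u$ is interior to $U$, relations \eqref{PMP} with $\lambda=1$ and $H\equiv0$ become $\psi=\dot x$, $\ddot x=\nabla W(x)$, $|\dot x|^2=2W(x)$. The angular momentum $\sigma$ is constant, and $\rho=|x|$ satisfies
$$\rho^2\dot\rho^2=h(\rho)-\sigma^2,\qquad h(\rho)=\rho^4\big((\rho^2-1)^2+0.01\big).$$
Let $|b|<1$ and $h(|b|)>h(1)$. This is an open set of initial states, and it contains the circle $|b|^2=1/2$. Every $\sigma$ with $h(1)<\sigma^2<h(|b|)$ gives a solution that stays in a compact part of $\{0<\rho<1\}$, with $|u|<3$. Its co-state is bounded, so \eqref{AK} holds. Condition \eqref{TC} rejects all these solutions, because $\psi\dot x=2W(x)$ is bounded away from zero.

\medskip\noindent{\em Genericity cannot be omitted, nor can \eqref{TC} in Theorem~\ref{t3}.} Let
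$$f_0=|u-x-Rx|^2+(|x|^2-1)^2,\qquad |b|=1.$$
The rotation $\dot x=Rx$ costs nothing. It is overtaking optimal and regular, and it does not converge in the mean. Every steady state costs at least $3/4$. Hence, for a generic cost that is $C^2$-close to $f_0$, Theorem~\ref{t3}(iii) shows that no overtaking optimal process exists. Finitely unimprovable processes do exist and satisfy \eqref{PMP} and \eqref{AK}; see (F1)--(F3) below. By Theorem~\ref{t3}(i), all of them violate \eqref{TC}.

\medskip\noindent{\em Regularity cannot be omitted.} Let $\dot x=Rx$, $|b|=1$, and let $U$ be a point. For every cost, the only process is overtaking optimal and does not converge in the mean. For $f_0=x_1$, the payoff gradients are bounded, as in \cite[Theorem~1]{Kh17}, but \eqref{flat} fails for every $c$.

\section{Proofs of the theorems}\label{proofs}

\doc{ of Theorem~\ref{t1}}
The functions
$$F_T(s)=\int_T^{T+s}f_0(\tx(t),\tu(t))\,dt,\qquad s\ge-T,$$
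vanish at zero and have a common Lipschitz constant. Let $\ct L$ be the set of their locally uniform limits along sequences $T_n\to\infty$. Let $\Sigma$ be the set of the numbers $F'(0)$, where $F\in\ct L$ is differentiable at zero. If $F\in\ct L$, then $F(s+\cdot)-F(s)\in\ct L$, so $F'(s)\in\Sigma$ for almost all $s$. In particular, $\Sigma\neq\varnothing$.

It suffices to prove that, for each $c\in\Sigma$,
\begin{equation}\label{goal}
\max_{v\in U}H\big(\tx(t),\tp(t),v,1\big)=H\big(\tx(t),\tp(t),\tu(t),1\big)=-c\quad\text{for a.a. }t.
\end{equation}
Indeed, $\tp$ does not depend on $c$, so $\Sigma$ then consists of one number $c$. The only element of $\ct L$ is $F(s)=cs$. By compactness, this gives \eqref{flat}, and hence \eqref{TC}.

Fix $F=\lim F_{T_n}$ with $F'(0)=c$. Take $t>0$, $\tau>-t$, and a process $(x,u)$ on $[0,t+\tau]$ with $x(0)=b$. Put $\xi=x(t+\tau)$ and continue the control by $\tu(\cdot-\tau)$. As the problem is autonomous, the costs of this process and of $(\tx,\tu)$ up to the time $T_n+\tau$ are
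$$J(b,0;u,t+\tau)+J(\xi,t;\tu,T_n)\quad\text{and}\quad J(b,0;\tu,t)+J(\tx(t),t;\tu,T_n)+F_{T_n}(\tau).$$
Thus \eqref{oo} implies
\begin{equation}\label{shift}
J(b,0;u,t+\tau)-J(b,0;\tu,t)+G_t(\xi)\ge F(\tau),
\end{equation}
where $G_t(\xi)=\liminf_n\big[J(\xi,t;\tu,T_n)-J(\tx(t),t;\tu,T_n)\big]$.

{\em Case (a).} The map $y(\cdot,0,\tu;t)$ is a $C^1$ diffeomorphism, and
$$J(\cdot,0;\tu,T)=J(\cdot,0;\tu,t)+J\big(y(\cdot,0,\tu;t),t;\tu,T\big).$$
Differentiating, we find that $\frac{\partial J}{\partial\xi}(\xi,t;\tu,T)\to-\tp(t)$ as $\xi\to\tx(t)$, $T\to\infty$. By the mean value theorem,
$$G_t(\xi)=-\tp(t)(\xi-\tx(t))+o(|\xi-\tx(t)|).$$

First insert a piece into the control. Let $\tau>0$, $u=\tu$ on $[0,t]$, and $u=v\in U$ on $(t,t+\tau]$. Then $\xi=\tx(t)+\tau f(\tx(t),v)+o(\tau)$. Dividing \eqref{shift} by $\tau\downarrow0$, we get $H(\tx(t),\tp(t),v,1)\le-c$.

Next delete a piece. Let $\tau<0$ and $u=\tu$, and let $t$ be a Lebesgue point of $f(\tx,\tu)$ and $f_0(\tx,\tu)$. Dividing \eqref{shift} by $\tau\uparrow0$, we get $H(\tx(t),\tp(t),\tu(t),1)\ge-c$. The two inequalities prove \eqref{goal}.

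{\em Case (b).} Choose a $C^1$ function $\Phi$ with $\Phi\le F$ near zero, $\Phi(0)=0$, and $\Phi'(0)=c$ \cite[Proposition~8.5]{RW}. We have $G_t(\tx(t))=0$. By \eqref{shift}, the process $(\tx,\tu)$ with $\tau=0$ therefore solves the free-time problem
$$\int_0^{t+\tau}f_0(x,u)\,ds-\Phi(\tau)\to\min,\qquad x(0)=b,\quad x(t+\tau)=\tx(t),\quad|\tau|\text{ small}.$$
The finite-horizon PMP with variable time \cite[Ch.~22]{Clarke} gives a pair $(\psi_t,\lambda_t)$ with $|\psi_t(0)|+\lambda_t=1$ that satisfies \eqref{PMP} and $H\equiv-\lambda_tc$ on $[0,t]$. Along a sequence $t\to\infty$, these pairs converge locally uniformly. The limit $(\psi,\lambda)$ is nonzero and satisfies \eqref{PMP} and $H\equiv-\lambda c$ on $[0,\infty)$. By (b), it is a positive multiple of $(\tp,1)$, which proves \eqref{goal}.
\bo

For the next lemma, let $\ct M$ be any nonempty weakly compact set of probability measures on a compact subset of $\X\times U$. For $g\in\ct F$ put
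$$c_{\ct M}(g)=\min_{\mu\in\ct M}\int g\,d\mu.$$
This function is concave and continuous. Call $\mu\in\ct M$ {\em flat} for $g$ if
\begin{equation}\label{flatmu}
\int\chi(x)\big[g(x,u)-c_{\ct M}(g)\big]d\mu=0\qquad\forall\chi\in C(\X).
\end{equation}
Taking $\chi=1$, we see that a flat measure is minimizing. Let $\ct Z(\ct M)$ be the set of costs that have a flat measure. It is closed, because \eqref{flatmu} passes to the limit along a weakly convergent subsequence of measures.

\begin{lemma}\label{l1}
For a generic $g$, the following is true: if $g\in\ct Z(\ct M)$, then all minimizing measures of $g$ are concentrated on $\{x^*\}\times U$ for one point $x^*$.
\end{lemma}

\doc{}
Let $\chi$ be a monomial in $x$ and let $n\in\mathbb N$. The costs that have two minimizing measures with $\int\chi\,d(\mu-\mu')\ge1/n$ form a closed set. This set has no interior. Indeed, for each $g$, the concave function $s\mapsto c_{\ct M}(g+s\chi)$ is differentiable at a dense set of points $s$. At such a point, its derivative equals $\int\chi\,d\mu$ for every minimizing measure $\mu$ of $g+s\chi$. Hence, for a generic $g$, all minimizing measures have the same $x$-marginal.

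The boundary of the closed set $\ct Z(\ct M)$ is nowhere dense. So it remains to consider a cost $g$ in the interior of $\ct Z(\ct M)$ whose minimizing measures have a common $x$-marginal. Let $\mu$ be flat for $g$ and put $c=c_{\ct M}(g)$. Fix a coordinate $x_i$ and put
$$\varphi(x)=x_i-\int x_i\,d\mu,\qquad g_\delta=c+e^{-\epsi\varphi}(g-c)+\delta\varphi.$$
Fix $\epsi>0$ so small that $g_\delta\in\ct Z(\ct M)$ for all small $\delta>0$. Let $\mu_\delta$ be flat for $g_\delta$ and put $c_\delta=c_{\ct M}(g_\delta)$.

Flatness of $\mu$ with $\chi=e^{-\epsi\varphi}$ gives $\int g_\delta\,d\mu=c$, so $c_\delta\le c$. Flatness of $\mu_\delta$ with $\chi=e^{\epsi\varphi}$ gives
$$\int(g-c)\,d\mu_\delta+(c-c_\delta)\int e^{\epsi\varphi}d\mu_\delta+\delta\int\varphi e^{\epsi\varphi}d\mu_\delta=0.$$
The first two terms are nonnegative. Therefore
$$\int\varphi e^{\epsi\varphi}d\mu_\delta\le0,\qquad\int(g-c)\,d\mu_\delta=O(\delta).$$
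By the second relation, a weak limit point of $\mu_\delta$ as $\delta\downarrow0$ is minimizing for $g$, so it has the same $x$-marginal as $\mu$. Since $\int\varphi\,d\mu=0$, the first relation yields
$$\int\varphi\,(e^{\epsi\varphi}-1)\,d\mu\le0.$$
The integrand is positive wherever $\varphi\ne0$. Thus each coordinate $x_i$ is constant $\mu$-almost everywhere.
\bo

\doc{ of Theorem~\ref{t2}}
The {\em limit measures} of a bounded process are the weak limit points, as $T\to\infty$, of the measures $\frac1T\int_0^T\delta_{(x(t),u(t))}dt$. Since $x$ is bounded, each of them satisfies $\int f\,d\mu=0$.

If the process satisfies \eqref{flat}, then each of them also satisfies
\begin{equation}\label{lim}
\int\chi(x)(f_0-c)\,d\mu=0\qquad\forall\chi\in C(\X).
\end{equation}
Indeed, let $\chi$ be Lipschitz. Then $\chi(x(\cdot))$ is bounded and Lipschitz, so
$$\Big|\int_T^{T+s}\chi(x)(f_0-c)\,dt\Big|\le Cs^2+o(1)\qquad(T\to\infty),$$
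with $C$ independent of $s$. Averaging over consecutive intervals of length $s$ bounds the modulus of the integral in \eqref{lim} by $Cs$. Here $s>0$ is arbitrary. A continuous $\chi$ is handled by approximation.

For $n\in\mathbb N$, let $\ct M_n$ be the closure of the set of limit measures of all admissible processes with $\sup|x|\le n$. These sets do not depend on the cost. A generic $f_0$ satisfies the conclusion of Lemma~\ref{l1} for all nonempty $\ct M_n$ at once.

Take such an $f_0$, and let $(\tx,\tu)$ be as in the theorem, with $\sup|\tx|\le n$. By Theorem~\ref{t1}, it satisfies \eqref{flat} for some $c$, so $J(b,0;\tu,T)/T\to c$. By \eqref{oo}, $\liminf J(b,0;u,T)/T\ge c$ for every $u$. Hence $c_{\ct M_n}(f_0)=c$. By \eqref{lim}, the limit measures of $(\tx,\tu)$ are flat. By Lemma~\ref{l1}, all of them are concentrated on one set $\{x^*\}\times U$. This is the convergence in the mean, and $\int f\,d\mu=0$ gives $0\in\operatorname{co}f(x^*,U)$.
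\bo

From now on, the system is stable on $K$ and all processes lie in $K$. Let $\ct M$ be the closure of the set of their limit measures, and put $\ct Z=\ct Z(\ct M)$. Then $c_{\ct M}$ is the function $c$ of \eqref{c}.

We recall the vanishing discount construction; see e.g.\ \cite{Ari}. For a cost $g$ and $\alpha>0$, put
$$V_\alpha(\xi)=\inf_u\int_0^\infty e^{-\alpha t}g\big(y(\xi,0,u;t),u(t)\big)dt.$$
By \eqref{stab}, these functions are Lipschitz on $K$ with the constant
$L(g)=C_0\gamma^{-1}\max_{K\times U}|\partial g/\partial x|$. Fix $\xi_0\in K$. Along a sequence $\alpha\downarrow0$, the functions $V_\alpha-V_\alpha(\xi_0)$ converge uniformly to an $L(g)$-Lipschitz function $w$, and $\alpha V_\alpha(\xi_0)$ converges to a number $\bar c$. In the limit, the dynamic programming principle says that the quantity
$$E_T=\int_0^T\big[g(x,u)-\bar c\,\big]dt+w(x(T))-w(x(0))$$
has infimum zero over the processes with any given initial state, for each $T$. Thus $E_T$ is nonnegative and nondecreasing along every process. Denote its limit by $E_\infty$. For two processes from the same state $b$, and $J$ built from $g$,
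\begin{equation}\label{diff}
J(b,0;u,T)-J(b,0;\tu,T)=E_T-\tilde E_T+w(\tx(T))-w(x(T)).
\end{equation}
We will use three facts.
\begin{itemize}
\item[(F1)] From each state there are processes with arbitrarily small $E_\infty$: concatenate nearly optimal pieces of unit length. In particular, $\bar c=c(g)$. If the sets \eqref{conv} are convex, optimal pieces exist by the Filippov--Cesari theorem \cite[Ch.~9]{Ces}, and there is a process with $E_\infty=0$.
\item[(F2)] A process with $E_\infty=0$ is finitely unimprovable. This follows from \eqref{diff}, since $x(T)-\tx(T)\to0$ when the controls eventually coincide.
\item[(F3)] A finitely unimprovable process $(\tx,\tu)$ satisfies \eqref{PMP} with the co-state \eqref{AK}. Indeed, as in \cite{Kh17}, on each $[0,t]$ it solves the Bolza problem with the terminal cost $\lim_{T}[J(\cdot,t;\tu,T)-J(\tx(t),t;\tu,T)]$. This function is $C^1$ near $K$, and its gradient at $\tx(t)$ is $-\tp(t)$.
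\end{itemize}

Following Gale \cite{Gale}, call a process {\em good} for $g$ if $\int_0^T(g-c(g))\,dt$ is bounded in $T$, that is, if $E_\infty<\infty$. Call it {\em flat} for $g$ if it satisfies \eqref{flat} with $f_0=g$ and $c=c(g)$. By \eqref{lim}, a cost that has a flat process lies in $\ct Z$.

\begin{lemma}\label{l2}
Let $g_0,D\in\ct F$, where $D\ge|x-x^*|^2$ on $K\times U$ and $\int D\,d\mu=0$ for some minimizing measure $\mu$ of $g_0$. Let $\epsi>0$ and $g_1=g_0+\epsi D$. For every $\eta>0$, there exist $\eta'>0$ and a neighborhood of $g_1$ such that, for all $g$ in this neighborhood, the inequality
\begin{equation}\label{near}
\int_\theta^{\theta+1}D(x(t),u(t))\,dt\le\eta
\end{equation}
holds
\begin{itemize}
\item[(i)] for all large $\theta$, along every process that is good or flat for $g$;
\item[(ii)] for all $\theta\ge0$, along every process with $E_\infty=0$ for $g$ and $|x(0)-x^*|\le\eta'$.
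\end{itemize}
\end{lemma}

\doc{}
Note that $c(g_1)=c(g_0)$. Put $L=\max\{L(g_0),L(g_1)\}+1$. For $N\ge1$, consider the costs $g$ with $L(g)<L$ and $2\max_{K\times U}|g-g_1|<N^{-2}$. For them,
$$g-c(g)\ge g_0-c(g_0)+\epsi D-N^{-2}\qquad\text{on }K\times U.$$
Every process satisfies $\int_s^t(g_0-c(g_0))\ge-L|x(t)-x(s)|$. A good or flat one also satisfies $\int_s^t(g-c(g))\le L|x(t)-x(s)|+o(1)$ as $s\to\infty$, uniformly in $t\in[s,s+2N+1]$. Hence
\begin{equation}\label{win}
\epsi\int_s^tD\le2L|x(t)-x(s)|+(t-s)N^{-2}+o(1).
\end{equation}
In case (ii), this holds for all $s\ge0$ without the last term.

By \eqref{win}, the integral of $\epsi D$ over each sufficiently late interval of length $N$ is at most $2L\operatorname{diam}K+2$. So each such interval contains a time at which
$$|x-x^*|\le\eta',\qquad\text{where }\eta'=\Big(\frac{2L\operatorname{diam}K+2}{\epsi N}\Big)^{1/2}.$$
In case (ii), this is true of all intervals of length $N$. Choose such times $s\in[\theta-N,\theta]$ and $t\in[\theta+1,\theta+1+N]$. In case (ii) with $\theta<N$, take $s=0$. Then \eqref{win} gives
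$$\epsi\int_\theta^{\theta+1}D\le4L\eta'+(2N+1)N^{-2}+o(1).$$
It remains to take $N$ large.
\bo

All trajectories in $K$ have a common Lipschitz constant. So \eqref{near} bounds $|x(\theta)-x^*|$ by a quantity that tends to zero with $\eta$.

\doc{ of Theorem~\ref{t3}}
Let $\Omega(g)$ be the set of all limit points, as $t\to\infty$, of all trajectories that are good or flat for $g$. It is nonempty by (F1). The sets
$$\ct O_n=(\ct F\setminus\ct Z)\cup\operatorname{int}\{g:\operatorname{diam}\Omega(g)\le1/n\}$$
are open. They are also dense. Indeed, let $g_0$ be generic in the sense of Lemma~\ref{l1}. Either $g_0\notin\ct Z$, or Lemma~\ref{l2} applies with $D=|x-x^*|^2$ and gives $g_0+\epsi D\in\ct O_n$ for all $\epsi>0$.

Put $\ct G=\bigcap_n\ct O_n$. If $f_0\in\ct G\cap\ct Z$, then all good trajectories converge to one point $x^*$. It follows that
\begin{equation}\label{suff}
\text{if }f_0\in\ct G\cap\ct Z,\text{ every process with }\tilde E_\infty=0\text{ is overtaking optimal.}
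\end{equation}
Indeed, the right-hand side of \eqref{diff} tends to $E_\infty\ge0$ if the competitor is good, and to $+\infty$ otherwise. Fix $f_0\in\ct G$.

(i), (ii). Necessity in (i) follows from Theorem~\ref{t1}, since every process is regular. Conversely, let $(\tx,\tu)$ be finitely unimprovable and satisfy \eqref{TC}. Take an admissible $(x,u)$ with $E_\infty\le\epsi$. Compare $\tu$ with the control that equals $u$ on $[0,T]$ and $\tu$ afterwards. By \eqref{stab}, the costs incurred after $T$ differ by at most $L(f_0)|x(T)-\tx(T)|$. Hence \eqref{oo} and \eqref{diff} give
\begin{equation}\label{E}
\tilde E_T\le\epsi+2L(f_0)|x(T)-\tx(T)|\qquad\forall T>0.
\end{equation}
In particular, $(\tx,\tu)$ is good.

By (F3), $H$ equals a constant $-c$ along $(\tx,\tu)$, so \eqref{TC} gives \eqref{flat}. As the process is good, $c=c(f_0)$. Thus the process is flat, and $f_0\in\ct Z$. Now both $x(T)$ and $\tx(T)$ tend to $x^*$, and \eqref{E} gives $\tilde E_\infty\le\epsi$. Since $\epsi$ is arbitrary, \eqref{suff} completes the proof of (i). We have also shown that every overtaking optimal process converges to $x^*$, is flat, and has $H\equiv-c(f_0)$.

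(iii). Suppose an overtaking optimal process exists, and let $\mu$ be one of its limit measures. It is concentrated on $\{x^*\}\times U$, and $\int(f,f_0)\,d\mu=(0,c(f_0))$. The set \eqref{conv} at $x^*$ is closed and convex, so it contains this point. Thus $f(x^*,u^*)=0$ and $f_0(x^*,u^*)\le c(f_0)$ for some $u^*\in U$. Equality holds by \eqref{c}. Conversely, a steady state of cost $c(f_0)$ is a flat process, so $f_0\in\ct Z$. Then (F1) and \eqref{suff} give an overtaking optimal process.
\bo

\doc{ of Theorem~\ref{t4}}
For $f_0\in\ct F_+$, the sets \eqref{conv} are convex. Let $f_0\in\ct G\cap\ct F_+$. By Theorem~\ref{t1} and the preceding proof, overtaking optimal processes satisfy \eqref{full}. Every solution of \eqref{full} is a flat process. So, if there is one, then $f_0\in\ct Z$, and (F1) and \eqref{suff} give an overtaking optimal process. This proves (i).

On the open set $\ct F_+\setminus\ct Z$, system \eqref{full} has no solutions, and (ii), (iii) are trivial. Let $g_0\in\ct F_+\cap\ct Z$ be generic in the sense of Lemma~\ref{l1}. It suffices to find a cost $g_1$ arbitrarily close to $g_0$ such that (ii), (iii) hold for all $f_0\in\ct G\cap\ct Z$ near $g_1$.

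{\em Step 1. The perturbation.} Let $\mu$ be a minimizing measure of $g_0$. It is concentrated on a set $\{x^*\}\times U$, and $\int f\,d\mu=0$. Put $u^*=\int u\,d\mu$. Since $f$ is affine and $g_0$ is convex in $u$, we have $f(x^*,u^*)=0$ and $g_0(x^*,u^*)\le c(g_0)$. Equality holds by \eqref{c}. So the constant process $(x^*,u^*)$ has $E_\infty=0$. By (F2) and (F3), it satisfies \eqref{PMP} with the co-state \eqref{AK}, which is a constant $\psi^*$. In terms of $\Lambda=g_0-\psi^*f$, this means that $\frac{\partial\Lambda}{\partial x}(x^*,u^*)=0$ and that $u^*$ minimizes $\Lambda(x^*,\cdot)$ on $U$.

Let $U_*$ be the face of $U$ that contains $u^*$ in its relative interior, and let $\mathbb V$ be the linear space parallel to it. Since $U$ is a polytope, there is an affine function $a$ that vanishes on $U_*$ and satisfies $a(u)\ge\operatorname{dist}(u,U_*)$ on $U$. For $\epsi>0$ put
$$D=|x-x^*|^2+|u-u^*|^2+a(u),\qquad g_1=g_0+\epsi D.$$

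Let $f_0$ be close to $g_1$, and let $z=(x,\psi)$ with $x\in K$ be close to $z^*=(x^*,\psi^*)$. Then the unique minimizer $u$ of $f_0(x,\cdot)-\psi f(x,\cdot)$ on $U$ is close to $u^*$. The gradient $q$ of this function at $u$ is close to $q^*=\frac{\partial\Lambda}{\partial u}(x^*,u^*)+\epsi\nabla a$, and $q^*$ vanishes on $\mathbb V$. If $\bar u$ is the point of $U_*$ nearest to $u$, then
$$q(u-\bar u)\le0,\qquad q^*(u-\bar u)=q^*(u-u^*)\ge\epsi a(u)\ge\epsi|u-\bar u|.$$
So $u=\bar u$ as soon as $|q-q^*|<\epsi$. Thus $u$ lies in the relative interior of $U_*$, and $\partial H/\partial u$ vanishes on $\mathbb V$.

By the implicit function theorem, near $z^*$ the solutions of \eqref{PMP} with $\lambda=1$ therefore satisfy an equation $\dot z=Y_{f_0}(z)$. The field $Y_{f_0}$ is $C^1$, and it depends continuously in $C^1$ on $f_0\in\ct F$. Put $M=Y'_{g_1}(z^*)$.

{\em Step 2. The linearization.} Let $A_*$ and $B_*$ be the derivatives of $f$ in $x$ and $u$ at $(x^*,u^*)$. By \eqref{stab}, $A_*$ is a Hurwitz matrix. Let $Q$ be the Hessian quadratic form of $\Lambda+\epsi D$ at $(x^*,u^*)$, restricted to $\X\times\mathbb V$. We claim that
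\begin{equation}\label{Q}
\int_0^\infty Q(\xi,v)\,dt\ge2\epsi\int_0^\infty\big(|\xi|^2+|v|^2\big)dt
\end{equation}
whenever $v\in L^2([0,\infty),\mathbb V)$, $\dot\xi=A_*\xi+B_*v$, and $\xi(0)=0$.

By density, we may assume that $v$ is bounded and has bounded support. For small $s>0$, let $x$ start from $x^*$ with the control $u^*+sv$. Then $|x(t)-x^*|\le Cse^{-\gamma t}$, and $(x-x^*)/s\to\xi$ pointwise as $s\downarrow0$. Since $\int_0^\infty\dot x\,dt=0$, for the cost $g_0$ we have
$$0\le E_\infty=\int_0^\infty\big[\Lambda(x,u^*+sv)-\Lambda(x^*,u^*)\big]dt.$$
The differential of $\Lambda$ at $(x^*,u^*)$ vanishes on $\X\times\mathbb V$. Dividing by $s^2$ and using dominated convergence, we see that the Hessian form of $\Lambda$ has a nonnegative integral. This is \eqref{Q}.

For $\zeta=(\xi,\pi)$, the equation $\dot\zeta=M\zeta$ reads
$$\dot\xi=A_*\xi+B_*v,\qquad\dot\pi=-\pi A_*+\frac12\frac{\partial Q}{\partial\xi}(\xi,v),\qquad\pi B_*|_{\mathbb V}=\frac12\frac{\partial Q}{\partial v}(\xi,v).$$
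It implies $\frac d{dt}(\pi\xi)=Q(\xi,v)$. Let $\zeta$ be a solution bounded on $[0,\infty)$. Then $\int_0^TQ\,dt=O(1)$. Apply \eqref{Q} to the control $v1_{[0,T]}$. The corresponding state equals $\xi(t)-e^{A_*t}\xi(0)$ on $[0,T]$ and decays exponentially afterwards, so the left-hand side of \eqref{Q} is still $O(1)$. Hence $v\in L^2$. As $A_*$ is Hurwitz and $\pi$ is bounded, it follows that $\xi\to0$ and $\pi\to0$. Thus $M$ has no eigenvalues on the imaginary axis.

If in addition $\xi(0)=0$, then $\int_0^\infty Q\,dt=0$. By \eqref{Q}, $\xi\equiv0$ and $v\equiv0$. Then $\pi$ is a bounded solution of $\dot\pi=-\pi A_*$, so $\pi\equiv0$. Let $P$ be the spectral projection onto the unstable subspace of $M$. We have shown that the linear map $\zeta\mapsto(\xi,P\zeta)$ is injective, so
\begin{equation}\label{inj}
|\zeta|\le C_1\big(|\xi|+|P\zeta|\big)\qquad\forall\zeta=(\xi,\pi).
\end{equation}

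{\em Step 3. Solutions that stay near $z^*$.} Given $\kappa>0$, choose a ball $\Xi$ centered at $z^*$ and a neighborhood of $g_1$ such that Step~1 applies and $\|Y'_{f_0}-M\|\le\kappa$ on $\Xi$. Let two solutions $z_1,z_2$ of \eqref{PMP} with $\lambda=1$ stay in $\Xi$ for all $t\ge0$. Their difference $\zeta$ is bounded, and $|\dot\zeta-M\zeta|\le\kappa|\zeta|$. Apply the variation of constants formula from $0$ to the stable component and from $+\infty$ to the unstable one. This gives
$$\sup|\zeta|\le C_2|\zeta(0)|+C_2\kappa\sup|\zeta|,\qquad|P\zeta(0)|\le C_2\kappa\sup|\zeta|,$$
where $C_2$ depends only on $M$. Fix $\kappa$ so small that $2C_2\kappa\le1$ and $4C_1C_2^2\kappa\le1$. Then \eqref{inj} yields
\begin{equation}\label{graph}
|z_1(0)-z_2(0)|\le2C_1|x_1(0)-x_2(0)|.
\end{equation}

Now let a process satisfy \eqref{near} for all $\theta\ge\theta_0$, and let $\psi$ be given by \eqref{AK}. The difference $\psi-\psi^*$ is the bounded solution of
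$$-\frac d{dt}(\psi-\psi^*)=(\psi-\psi^*)\frac{\partial f}{\partial x}+\Big[\psi^*\frac{\partial f}{\partial x}-\frac{\partial f_0}{\partial x}\Big].$$
The norm of the bracket is at most $C\sqrt D+\|f_0-g_1\|_{C^1(K\times U)}$. By \eqref{stab},
$$|\psi(t)-\psi^*|\le C'\big(\sqrt\eta+\|f_0-g_1\|_{C^1(K\times U)}\big)\qquad\forall t\ge\theta_0.$$
So we can fix $\eta$ and shrink the neighborhood of $g_1$ in such a way that $(x(t),\psi(t))\in\Xi$ for all $t\ge\theta_0$.

Apply Lemma~\ref{l2} with this $\eta$ to get $\eta'$, and apply its part (i) once more with a smaller $\eta$. We obtain a neighborhood of $g_1$ in which every $f_0$ has two properties:
\begin{itemize}
\item for large $t$, every solution of \eqref{full} lies in $\Xi$ and satisfies $|x(t)-x^*|\le\eta'$;
\item every process with $E_\infty=0$ and $|x(0)-x^*|\le\eta'$, taken with its co-state \eqref{AK}, lies in $\Xi$ for all $t\ge0$.
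\end{itemize}

{\em Step 4. Conclusion.} Let $f_0\in\ct G\cap\ct Z\cap\ct F_+$ lie in this neighborhood. Since $H$ is strongly concave in $u$, its maximizer is a Lipschitz function of $(x,\psi)$ on $K\times\{|\psi|\le L(f_0)\}$. This set contains all solutions of \eqref{PMP}, \eqref{AK}. On it, \eqref{PMP} is a differential equation with a Lipschitz right-hand side.

Take a solution of \eqref{full} and a large $\theta$. By (F1), there is a process with $E_\infty=0$ that starts from $x(\theta)$. It is overtaking optimal by \eqref{suff}, satisfies \eqref{PMP} and \eqref{AK}, and stays in $\Xi$. By \eqref{graph}, its initial co-state is $\psi(\theta)$. Hence it coincides with $(x(\theta+\cdot),u(\theta+\cdot))$. This proves (ii).

For $n\in\mathbb N$, consider the solutions of \eqref{full}, with arbitrary $b\in K$, that stay in $\Xi$ for $t\ge n$. Let $S_n\subset K$ be the set of their states $x(n)$. By \eqref{graph} and Gronwall's inequality, such a solution is determined by $x(n)$, and the map $S_n\ni x(n)\mapsto x(0)$ is Lipschitz. Extend it to a Lipschitz map $K\to\R^m$. By the area formula \cite[\S3.3]{EG}, almost every $b$ has finitely many preimages. Every solution of \eqref{full} occurs for some $n$, which proves (iii).
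\bo

\end{document}
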